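\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmark}{Remark}

\newcommand\RE{\mathbb{R}}
\newcommand\ru{\mathrm{u}}
\newcommand\rv{\mathrm{v}}
\newcommand\yd{y_{\mathrm{d}}}
\newcommand\Az{A_{\mathrm{z}}}
\newcommand\cB{\mathcal{B}}
\newcommand\cK{\mathcal{K}}
\newcommand\Lloc{L^2_{\mathrm{loc}}}
\DeclareMathOperator{\convex}{conv}
\DeclareMathOperator{\sat}{sat}

\title{Limits of Robust Output Regulation of \\
Strictly Passive Linear Systems with \\
Passive Maximal Monotone Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal cone of a segment, used as a static control, regulates the output of a strictly passive linear system with feedthrough in finite time, provided that it absorbs power at the nominal equilibrium and that the disturbance is small. This note asks what is gained, for the same plants and set-points, by giving the controller memory while keeping it passive and maximal monotone. For every bound on the amplitude of the disturbance, we find the optimal order of growth of the worst-case integral of the error over $[0,T]$. There are two explicit thresholds $\cB_1\le\cB_2$. The order is $1$ up to $\cB_1$, $\log T$ strictly between the thresholds, $\sqrt T$ at $\cB_2$ when $\cB_2>\cB_1$, and $T$ beyond $\cB_2$. The lower bounds hold for all causal, passive, maximal monotone controllers connected to the port of the plant, including nonlinear, time-varying and infinite-dimensional ones. None of them guarantees finite-time regulation above $\cB_1$, whereas the static control does so below $\cB_1$. The two intermediate rates are attained by adding a linear capacitor whose capacitance grows with time.
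\end{abstract}

\section{Introduction}

A passive controller has no power supply, so it can only return energy that it held initially or has received from the plant. If it is also monotone (incrementally passive), it never drives two trajectories of a passive linear plant apart in the energy sense. Both properties give robustness without a model of the plant. Feedback loops with maximal monotone elements are surveyed in~\cite{BT}.

Miranda and Casta\~nos~\cite{MC} showed that these two properties are compatible with exact regulation. They consider a strictly passive linear plant with feedthrough and a family of static multivalued controls, whose simplest member is the normal cone of the segment joining the origin to the set-point $\yd$. If this control absorbs power at the nominal equilibrium, the output equals $\yd$ after a finite time, for all disturbances below a bound obtained from a Lyapunov estimate. No model of the disturbance is needed. By contrast, passivity-based integral and internal-model designs~\cite{PM,VLPW} deal with signals that are constant or generated by an exosystem.

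A larger disturbance can reverse the flow of power for short periods. To hold $y=\yd$ the controller must then supply power, which a static passive map cannot do. It is natural to add memory, so that the energy absorbed in favourable periods can be returned in unfavourable ones. \emph{How much does memory help, if the controller is to remain passive and maximal monotone?}

A device that returns energy at constant voltage is known: the virtual infinite capacitor of Yona and Weiss~\cite{YW}, a nonlinear capacitor with a flat characteristic. However, Chaffey and Sepulchre~\cite{CS} observed that nonlinear capacitors are not monotone; see also~\cite{SCF}. Their observation excludes particular elements. It leaves open whether some other monotone system can perform the same task, and we are not aware of an earlier bound on the regulation error that covers all such systems.

The main contribution of this note is an answer for every disturbance bound $\cB$. Let $J(T)$ be the worst-case value of $\int_0^T\|y-\yd\|$. Under the hypotheses just described on the plant and the nominal power, the best possible order of $J(T)$ is as follows, with the thresholds given in~\eqref{eq:thresholds}.
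\begin{center}
\begin{tabular}{lcl}
Disturbance bound & Order of $J(T)$ & Attained by \\ \hline
$\cB\le\cB_1$ & $1$ & normal cone \\
$\cB_1<\cB<\cB_2$ & $\log T$ & normal cone and growing capacitor \\
$\cB_1<\cB=\cB_2$ & $\sqrt T$ & normal cone and growing capacitor \\
$\cB>\cB_2$ & $T$ & normal cone
\end{tabular}
\end{center}
Thus memory does not move the threshold for finite-time regulation, and in this respect the static control of~\cite{MC} is optimal in the whole class. Memory does give asymptotic regulation up to $\cB_2$, but only at slow rates.

The first and last rows follow from standard arguments. The new part is formed by the two middle rows. Their lower bounds rest on an inequality for causal monotone operators (Lemma~\ref{lem:chain}), which bounds the response to a long input by the responses to its short pieces. A controller that rejects short power reversals too well is forced to reject a long one as well, and it does not have the energy for that.

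Section~\ref{sec:problem} describes the plants and the controllers and proves well-posedness. Section~\ref{sec:main} contains the main result and the lower bounds. Section~\ref{sec:impl} gives the controller that attains the intermediate rates, together with an example. Conclusions are drawn in Section~\ref{sec:concl}.

\subsection{Notation and basic facts}

The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. Signals are defined on $[0,\infty)$ and identified when they agree almost everywhere. We write $\Lloc$ for the locally square integrable signals with values in $\RE^m$, and
\[
\langle a,b\rangle_T=\int_0^T\langle a,b\rangle,\qquad
\|a\|_T^2=\langle a,a\rangle_T,\qquad
(f*a)(t)=\int_0^tf(t-\sigma)a(\sigma)\,d\sigma .
\]
If the kernel $f$ decays exponentially and $a$ is bounded, then for $0\le s\le t$,
\begin{equation}\label{eq:avg}
\Big\|\int_s^tf*a-\Big(\int_0^\infty f\Big)\int_s^ta\Big\|
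\le 2\|a\|_\infty\int_0^\infty\sigma\|f(\sigma)\|\,d\sigma .
\end{equation}
Indeed, $\int_0^tf*a=(\int_0^\infty f)\int_0^ta-(f_1*a)(t)$, where $f_1(\sigma)=\int_\sigma^\infty f$.

The normal cone of a closed convex set $S$ at $y\in S$ is
\[
N_S(y)=\{\xi:\langle\xi,y'-y\rangle\le0\text{ for all }y'\in S\},
\]
and it is empty for $y\notin S$. We use three classical facts~\cite[Chs.~II, III]{Br}.
\begin{enumerate}
\item[(F1)] A monotone operator $\mathbf M$ on a Hilbert space is maximal if and only if $\gamma I+\mathbf M$ is onto for one, and then for every, $\gamma>0$.
\item[(F2)] The sum of a maximal monotone operator and an everywhere defined monotone Lipschitz map is maximal monotone.
\item[(F3)] For $f\in L^2(0,T)$, the problem $\dot\theta+N_{[0,1]}(\theta)\ni f$, $\theta(0)=0$, has a unique absolutely continuous solution. The solutions for $f$ and $f'$ satisfy $|\theta(t)-\theta'(t)|\le\int_0^t|f-f'|$.
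\end{enumerate}

\section{The output regulation problem}\label{sec:problem}

We consider the plant of~\cite{MC}, written in the port variables $u,y\in\RE^m$ of the controller:
\begin{equation}\label{eq:plant}
\dot x=Ax-B_\ru u+B_\rv(v^++\nu),\qquad y=Cx-Du,\qquad x(0)=x_0\in\RE^n .
\end{equation}
The product $\langle u,y\rangle$ is the power absorbed by the controller, and $v^+$ is constant. The disturbance $\nu$ is \emph{admissible} if it is measurable and $\|\nu(t)\|\le\cB$ for all $t$, where $0\le\cB<\infty$. The regulation error is $e=y-\yd$.

The letter $c$ denotes positive constants that may change from line to line. They depend only on the \emph{data}, by which we mean the plant, $x_0$, $v^+$, $\yd$ and $\cB$. They never depend on the controller, on $\nu$ or on time.

\begin{assumption}\label{ass:plant}
For some $P=P^\top>0$,
\[
\begin{bmatrix}PA+A^\top P&PB_\ru-C^\top\\ B_\ru^\top P-C&-(D+D^\top)\end{bmatrix}<0 .
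\]
\end{assumption}

In particular, $D$ is invertible and $D^{-1}+D^{-\top}>0$. Evaluating the quadratic form at $(x,-u)$, we find $\gamma>0$ such that
\begin{equation}\label{eq:diss}
\frac{d}{dt}\,\frac12x^\top Px\le-\langle u,y\rangle-\gamma\big(\|x\|^2+\|y\|^2\big)
\end{equation}
along all trajectories with $v^++\nu=0$. Taking $y=0$ shows that $\Az=A-B_\ru D^{-1}C$ is Hurwitz. The nominal equilibrium, control and power are
\[
x_*=-\Az^{-1}(B_\ru D^{-1}\yd+B_\rv v^+),\qquad
\bar u=D^{-1}(Cx_*-\yd),\qquad \bar p=\langle\bar u,\yd\rangle .
\]

\begin{assumption}\label{ass:power}
The nominal power $\bar p$ is positive.
\end{assumption}

This is the hypothesis of~\cite[Theorem~1]{MC} for the control
\begin{equation}\label{eq:static}
u\in N_S(y),\qquad S=\convex\{0,\yd\}.
\end{equation}
Note that, for $\theta\in[0,1]$,
\begin{equation}\label{eq:cone}
\xi\in N_S(\theta\yd)\iff\langle\xi,\yd\rangle\in N_{[0,1]}(\theta).
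\end{equation}

Solving the output equation for $u$ puts the plant in the form
\begin{equation}\label{eq:norton}
u=w_\nu-Ge ,
\end{equation}
where
\begin{align*}
w_\nu&=\bar u+D^{-1}C\exp(\Az t)(x_0-x_*)+h_\rv*\nu,& h_\rv(t)&=D^{-1}C\exp(\Az t)B_\rv,\\
Ge&=D^{-1}e-h_\ru*e,& h_\ru(t)&=D^{-1}C\exp(\Az t)B_\ru D^{-1}.
\end{align*}
In circuit terms, the plant is a current source $w_\nu$ in parallel with an admittance $G$. The sources produced by admissible disturbances are uniformly bounded. Integrating~\eqref{eq:diss} from the zero state gives
\begin{equation}\label{eq:coercive}
\langle Ge,e\rangle_T\ge\gamma\|e\|_T^2\qquad\text{for all }e\in\Lloc,\ T\ge0 .
\end{equation}

Put $g(t)=h_\rv(t)^\top\yd$ and $\hat g=\int_0^\infty g$, and define, with $\bar p/0=\infty$,
\begin{equation}\label{eq:thresholds}
\cB_1=\frac{\bar p}{\int_0^\infty\|g\|},\qquad
\cB_2=\frac{\bar p}{\|\hat g\|},\qquad
\mu=\bar p-\cB\|\hat g\| .
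\end{equation}
We have $\cB_1\le\cB_2$, with equality only if all values of $g$ lie on one ray from the origin. Also, $\mu\ge0$ if and only if $\cB\le\cB_2$.

Let $\nu_0$ be the constant disturbance $-\cB\hat g/\|\hat g\|$, with $\nu_0=0$ if $\hat g=0$. By~\eqref{eq:avg}, for every admissible $\nu$,
\begin{equation}\label{eq:mean}
\int_s^t\langle w_\nu,\yd\rangle\ge\mu(t-s)-c,\qquad
\langle w_{\nu_0},\yd\rangle_T\le\mu T+c .
\end{equation}
So $\mu$ is the worst-case mean power that the controller receives under perfect regulation.

\subsection{Multivalued control laws with memory}

We identify a controller, started from a fixed initial condition, with the set $\cK\subset\Lloc\times\Lloc$ of its port trajectories $(u,y)$. No state-space model is assumed.

\begin{assumption}\label{ass:ctrl}
The controller $\cK$ has the following properties.
\begin{enumerate}
\item[(i)] Monotonicity: $\langle u-u',y-y'\rangle_T\ge0$ for all $(u,y),(u',y')\in\cK$ and all $T\ge0$.
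\item[(ii)] Maximality: for every $a\in\Lloc$ there is $(u,y)\in\cK$ with $u+y=a$.
\item[(iii)] Passivity: there is $E_0\ge0$ such that $\langle u,y\rangle_T\ge-E_0$ for all $(u,y)\in\cK$ and all $T\ge0$.
\end{enumerate}
\end{assumption}

Causality is contained in (i), which is required on every horizon. Condition (ii) says that the controller can be connected to any source through a unit resistor. The constant $E_0$ allows for initially stored energy.

\begin{rmark}
The static controls that are both maximal monotone and passive, as in~\cite[Assumption~2]{MC}, satisfy Assumption~\ref{ass:ctrl} with $E_0=0$. Indeed, (ii) follows by applying the resolvent pointwise. This includes~\eqref{eq:static}. In the lower bounds below, $\cK$ may be designed with full knowledge of the data, but it senses $\nu$ only through the port.
\end{rmark}

\subsection{Well-posedness}

We will also test the controller with sources that no admissible disturbance produces. Maximality makes this possible.

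\begin{lemma}\label{lem:well}
Let Assumptions~\ref{ass:plant} and~\ref{ass:ctrl} hold. For each $w\in\Lloc$ there is a unique $e=Zw\in\Lloc$ such that $(w-Ge,\yd+e)\in\cK$. For all $w,w'$ and $T$,
\begin{equation}\label{eq:mono}
\langle w-w',Zw-Zw'\rangle_T\ge\gamma\|Zw-Zw'\|_T^2 .
\end{equation}
In particular, $Z$ is causal. If $w$ is bounded, then
\begin{equation}\label{eq:energy}
\gamma\|Zw\|_T^2\le E_0+\langle w,\yd\rangle_T+(\|w\|_\infty+c)\int_0^T\|Zw\| .
\end{equation}
\end{lemma}

\begin{proof}
The restrictions to $[0,T]$ of the elements of $\cK$ form an operator $\cK_T:y\mapsto u$ on $L^2(0,T)$, which is maximal monotone by (F1). By~\eqref{eq:coercive} and (F2), so is $\cK_T+G-\gamma I$. Hence $w+G\yd\in(\cK_T+G)y$ has a solution on $[0,T]$, and it is unique by strong monotonicity.

Since $G$ is causal, the solutions for different $T$ are consistent. They define a pair $(u,y)$ all of whose restrictions belong to the graphs of the $\cK_T$. Choose $(u',y')\in\cK$ with $u'+y'=u+y$. Monotonicity gives $-\|y-y'\|_T^2\ge0$ for all $T$, so $(u,y)\in\cK$.

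Inequality~\eqref{eq:mono} follows from (i) and~\eqref{eq:coercive}. Finally, (iii) gives
\[
\langle Ge,e\rangle_T\le E_0+\langle w,\yd\rangle_T+\langle w,e\rangle_T-\langle Ge,\yd\rangle_T .
\]
Together with~\eqref{eq:coercive} and $\int_0^T\|Ge\|\le c\int_0^T\|e\|$, this proves~\eqref{eq:energy}.
\end{proof}

The closed-loop error is thus $e_\nu=Zw_\nu$, and our performance index is
\[
J(T)=\sup_{\nu\text{ admissible}}\int_0^T\|e_\nu\| .
\]
Using $\int_0^T\|e\|\le\sqrt T\|e\|_T$ in~\eqref{eq:energy}, we get $\|e_\nu\|_T^2\le c(E_0+T)$, and therefore
\begin{equation}\label{eq:apriori}
J(T)\le c\,(E_0+T).
\end{equation}

\section{Optimal rates of output regulation}\label{sec:main}

For $\mu\ge0$, let $\Lambda$ be the solution of
\begin{equation}\label{eq:Lambda}
\dot\Lambda=\frac1{1+\mu t+\Lambda},\qquad\Lambda(0)=0 .
\end{equation}
If $\mu=0$, then $\Lambda(T)=\sqrt{1+2T}-1$. If $\mu>0$, then $\Lambda(t)\le\mu^{-1}\log(1+\mu t)=o(t)$, so that $\Lambda(T)\sim\mu^{-1}\log T$. We will show that, for $\cB_1<\cB\le\cB_2$, the index $J$ satisfies a discrete version of~\eqref{eq:Lambda} as an inequality.

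The first step is to bound the effect of a long perturbation $\psi$ of the source by the effects of its pieces, each applied separately. The idea is to compare each perturbation with one that starts a little later and is a little stronger.

\begin{lemma}\label{lem:chain}
Let $Z$ be as in Lemma~\ref{lem:well}. Take $w,\psi\in\Lloc$, times $0\le t_0<\dots<t_\ell$ and amplitudes $0<\lambda_0<\dots<\lambda_\ell$. Put $e=Zw$ and
\[
w_k=w+\lambda_k\psi\,\mathbf 1_{[t_k,\infty)},\qquad e_k=Zw_k,\qquad
f_k=\int_{t_k}^{t_{k+1}}\langle\psi,e_k-e\rangle .
\]
Then
\[
\int_{t_0}^{t_\ell}\langle\psi,e_0-e\rangle\le\sum_{k=0}^{\ell-1}\frac{\lambda_{k+1}}{\lambda_{k+1}-\lambda_k}\,f_k .
\]
\end{lemma}

\begin{proof}
Let $F_k=\int_{t_k}^{t_\ell}\langle\psi,e_k-e\rangle$. The difference $w_k-w_{k+1}$ vanishes before $t_k$. It equals $\lambda_k\psi$ on $[t_k,t_{k+1})$, where $e_{k+1}=e$ by causality. Afterwards it equals $-(\lambda_{k+1}-\lambda_k)\psi$. Hence~\eqref{eq:mono} on $[0,t_\ell]$ gives
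\[
0\le\lambda_kf_k-(\lambda_{k+1}-\lambda_k)(F_k-f_k-F_{k+1}),
\]
that is, $F_k-F_{k+1}\le\lambda_{k+1}f_k/(\lambda_{k+1}-\lambda_k)$. Sum over $k$ and use $F_\ell=0$.
\end{proof}

The second step shows that, whatever has happened up to time $s$, the disturbance can force a fixed amount of error in a window of controlled length.

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{ass:plant}--\ref{ass:ctrl} hold, let $\cB_1<\cB\le\cB_2$, and put
\[
Q(s)=1+E_0+\mu s+J(s).
\]
There are $\delta,K>0$, depending only on the data, with the following property. For every $s\ge0$ and every admissible $\nu$, there is an admissible $\tilde\nu$, equal to $\nu$ on $[0,s)$, such that
\[
\int_s^{s+KQ(s)}\|e_{\tilde\nu}\|\ge\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a pulse that reverses the power.} For $L>0$ let
\[
\chi(t)=-\cB\,\frac{g(L-t)}{\|g(L-t)\|}-\nu_0\qquad(0\le t<L),
\]
with $0/0=0$, and let $\chi=0$ elsewhere. Then $\|\nu_0+\chi\|\le\cB$. The response $\omega=h_\rv*\chi$, extended by zero to negative times, is continuous, bounded and integrable. As $L\to\infty$,
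\[
\mu+\langle\omega(L),\yd\rangle
=\mu-\cB\int_0^L\|g\|-\Big\langle\int_0^Lg,\nu_0\Big\rangle
\longrightarrow\bar p-\cB\int_0^\infty\|g\|<0 .
\]
Fix $L$ for which the left-hand side is negative. By continuity, there are an integer $r\ge1$ and numbers $\lambda_*\in(0,1)$, $\beta>0$ such that, with $\tau=L/r$,
\begin{equation}\label{eq:dip}
\mu+\lambda_*\langle\omega(t),\yd\rangle\le-\beta\qquad\text{for }t\in[L-\tau,L].
\end{equation}
Put $\rho=(1-\lambda_*)/3$. All these objects depend only on the data.

\emph{Step 2: construction of $\tilde\nu$.} Let $\eta\in(0,1/r]$ be a parameter, to be fixed at the end. The constants $c$ will not depend on it. Put
\[
\ell=\lceil Q(s)/\eta\rceil,\qquad t_k=s+k\tau ,
\]
and call $[t_k,t_{k+1})$ \emph{slot} $k$, for $0\le k<\ell$.

Start with the disturbance equal to $\nu$ on $[0,s)$ and to $\nu_0$ afterwards. Go through $j=0,1,\dots,\ell-r$ in this order. If slot $j$ is covered by a pulse accepted earlier, do nothing. Otherwise, try adding the pulse $\chi(\cdot-t_j)$, which covers the slots $j,\dots,j+r-1$, to the current disturbance. Accept it if the norm of the resulting error has integral greater than $\eta/\ell$ over $[t_j,t_{j+r}]$, and discard it otherwise.

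Let $\tilde\nu$ be the final disturbance. It is admissible because accepted pulses do not overlap. Write $w=w_{\tilde\nu}$ and $e=Zw$, and suppose that
\begin{equation}\label{eq:contra}
\int_s^{t_\ell}\|e\|\le\eta^2 .
\end{equation}
We will show that this is impossible for small $\eta$.

By causality, later decisions do not change the error during an accepted pulse. The number $M$ of accepted pulses therefore satisfies $M\eta/\ell\le\eta^2$. Thus
\begin{equation}\label{eq:small}
M\le\eta\ell,\qquad 1+E_0+\mu s+J(s)\le\eta\ell .
\end{equation}
Call slot $k$ \emph{free} if $k\ge r-1$ and none of the slots $k-r+1,\dots,k$ is covered by an accepted pulse. At most $2r(M+1)$ slots are not free. Define
\[
\psi(t)=\omega(t-t_{k-r+1})\quad\text{if $t$ lies in a free slot $k$},
\]
and $\psi=0$ elsewhere. On each free slot, $\psi$ is a copy of the piece of $\omega$ in~\eqref{eq:dip}.

\emph{Step 3: the response to $\psi$ is small.} We use the notation of Lemma~\ref{lem:chain}, with
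\[
\lambda_k=\lambda_*+\rho+\rho k/\ell\le1-\rho .
\]
If slot $k$ is not free, then $f_k=0$. If it is free, then a pulse was tried at $j=k-r+1$ and discarded, and no pulse was accepted at $j,\dots,k$. On $[0,t_{k+1}]$ the source of that trial therefore equals $w^\sharp=w+\omega(\cdot-t_j)$. So $e^\sharp=Zw^\sharp$ satisfies
\[
\int_{t_j}^{t_{k+1}}\|e^\sharp\|\le\eta/\ell .
\]
The difference $w^\sharp-w_k$ vanishes before $t_j$. It equals $\omega(\cdot-t_j)$ on $[t_j,t_k)$, where $e_k=e$, and it equals $(1-\lambda_k)\psi$ on slot $k$. Hence~\eqref{eq:mono} on $[0,t_{k+1}]$ gives
\begin{align*}
(1-\lambda_k)f_k
&\le\int_{t_j}^{t_k}\langle\omega(\cdot-t_j),e^\sharp-e\rangle
+(1-\lambda_k)\int_{t_k}^{t_{k+1}}\langle\psi,e^\sharp-e\rangle\\
&\le\|\omega\|_\infty\Big(\frac\eta\ell+\int_{t_{k-r+1}}^{t_{k+1}}\|e\|\Big).
\end{align*}
Each slot belongs to at most $r$ of the intervals $[t_{k-r+1},t_{k+1})$. By Lemma~\ref{lem:chain} and~\eqref{eq:contra},
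\begin{equation}\label{eq:F}
F:=\int_s^{t_\ell}\langle\psi,e_0-e\rangle
\le\frac\ell\rho\cdot\frac{\|\omega\|_\infty}{\rho}\,(\eta+r\eta^2)\le c\,\eta\ell .
\end{equation}

\emph{Step 4: change of the past.} The controller may have received much energy from $\nu$ before time $s$. To exclude this, we replace that past by the one due to $\nu_0$. Define the bounded source
\[
\hat w=w_{\nu_0}\ \text{ on }[0,s),\qquad
\hat w=w+\lambda_*\psi\ \text{ on }[s,\infty),
\]
and put
\[
\hat e=Z\hat w,\qquad
\hat F=\int_s^{t_\ell}\langle\psi,\hat e-e\rangle,\qquad
b=\langle\hat w-w,\hat e-e\rangle_s .
\]
On $[0,s)$, both $\hat e$ and $e$ are errors due to admissible disturbances. Hence $b\le cJ(s)\le c\,\eta\ell$.

Apply~\eqref{eq:mono} on $[0,t_\ell]$, first to $\hat w$ and $w_0=w+(\lambda_*+\rho)\psi$, and then to $\hat w$ and $w$. Since $e_0=e$ on $[0,s)$, we obtain
\[
0\le b-\rho(\hat F-F),\qquad
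\gamma\int_s^{t_\ell}\|\hat e-e\|^2\le b+\lambda_*\hat F .
\]
With~\eqref{eq:F}, these give $\int_s^{t_\ell}\|\hat e-e\|^2\le c\,\eta\ell$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:hate}
\int_0^{t_\ell}\|\hat e\|\le J(s)+\eta^2+\sqrt{\tau\ell}\,\sqrt{c\,\eta\ell}\le c\sqrt\eta\,\ell .
\end{equation}

\emph{Step 5: energy balance.} On $[s,\infty)$ we have
\[
\hat w=w_{\nu_0}+h_\rv*\big((\nu-\nu_0)\mathbf 1_{[0,s)}\big)
+\sum_{j\text{ accepted}}\omega(\cdot-t_j)+\lambda_*\psi .
\]
In $L^1(s,\infty)$, the second term has norm at most $2\cB\int_0^\infty\sigma\|h_\rv(\sigma)\|\,d\sigma$, and the sum has norm at most $cM$. There are at least $\ell-2r(M+1)$ free slots. So~\eqref{eq:mean}, \eqref{eq:dip} and~\eqref{eq:small} give
\begin{align*}
\langle\hat w,\yd\rangle_{t_\ell}
&\le\mu(s+\tau\ell)+c(1+M)-(\mu+\beta)\tau\big(\ell-2r(M+1)\big)\\
&\le-\beta\tau\ell+c\,\eta\ell .
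\end{align*}
Insert this and~\eqref{eq:hate} in~\eqref{eq:energy}, using $E_0\le\eta\ell$ and $\|\hat w\|_\infty\le c$. After division by $\ell$ we find
\[
\beta\tau\le c_*\sqrt\eta ,
\]
where $c_*$ depends only on the data.

Fix $\eta\in(0,1/r]$ with $c_*\sqrt\eta<\beta\tau$. Then~\eqref{eq:contra} is false. Since $\ell\le2Q(s)/\eta$, the lemma holds with $\delta=\eta^2$ and $K=2\tau/\eta$.
\end{proof}

\begin{theorem}[Main result]\label{th:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:power} hold. The following statements hold with positive constants $c_1,c_2,c_3$ that depend only on the data.
\begin{enumerate}
\item[(a)] If $\cB\le\cB_1$, the static control~\eqref{eq:static} makes $J$ bounded. If $\cB<\cB_1$, it gives $y=\yd$ after a finite time that is independent of the admissible disturbance.
\item[(b)] If $\cB_1<\cB\le\cB_2$, every controller satisfying Assumption~\ref{ass:ctrl} has
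\[
J(T)\ge c_1\Lambda(T)-c_2(1+E_0)\qquad\text{for all }T\ge0 .
\]
There is a time-varying controller satisfying Assumption~\ref{ass:ctrl}, with $E_0=0$, for which $J(T)\le c_3\Lambda(T)$ for all $T\ge0$.
\item[(c)] If $\cB>\cB_2$, every controller satisfying Assumption~\ref{ass:ctrl} has $J(T)\ge c_1T-c_2(1+E_0)$, while~\eqref{eq:static} has $J(T)\le\|\yd\|T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The plant started at $x_*$ with the input $u'=\bar u+h_\rv*\nu$ has output identically $\yd$. Call its state $x'$. We have
\[
\langle u'(t),\yd\rangle\ge\bar p-\cB\int_0^\infty\|g\|\ge0 ,
\]
so $u'(t)\in N_S(\yd)$ by~\eqref{eq:cone}. Along the actual closed-loop trajectory, monotonicity of $N_S$ gives $\langle u-u',e\rangle\ge0$. By~\eqref{eq:diss}, $\tilde x=x-x'$ tends to zero exponentially, uniformly in $\nu$. Since $u-u'=D^{-1}(C\tilde x-e)$, the same monotonicity inequality gives $\|e\|\le c\|\tilde x\|$. Thus $J$ is bounded, and $\|u-u'\|\le c\|\tilde x\|$.

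If $\cB<\cB_1$, it follows that $\langle u,\yd\rangle>0$ after a time independent of $\nu$. By~\eqref{eq:cone}, this forces $y=\yd$.

(b) Taking the supremum over $\nu$ in Lemma~\ref{lem:window} and using causality, we get
\[
J\big(s+KQ(s)\big)\ge J(s)+\delta\qquad\text{for all }s\ge0 .
\]
Fix $T$, let $a=1+E_0+J(T)$, and define $s_0=0$, $s_{i+1}=s_i+K(a+\mu s_i)$. Let $i_*$ be the last index with $s_{i_*}\le T$. For $i\le i_*$ we have $Q(s_i)\le a+\mu s_i$. As $J$ is nondecreasing, it follows that $J(T)\ge i_*\delta$. The integral of $1/(a+\mu t)$ over $[s_i,s_{i+1}]$ is at most $K$, so
\[
\int_0^T\frac{dt}{a+\mu t}\le K(i_*+1)\le K+\frac K\delta J(T).
\]
By~\eqref{eq:Lambda}, $\dot\Lambda\le1/(a+\mu t)$ whenever $\Lambda\ge a$. Therefore
\[
\Lambda(T)\le a+\int_0^T\frac{dt}{a+\mu t}\le1+E_0+K+\Big(1+\frac K\delta\Big)J(T),
\]
which is the lower bound. The upper bound is Theorem~\ref{th:cap} below.

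(c) Here $\mu<0$. From~\eqref{eq:energy} with $w=w_{\nu_0}$ and from~\eqref{eq:mean},
\begin{equation}\label{eq:linear}
|\mu|T\le E_0+c+c\int_0^T\|e_{\nu_0}\| .
\end{equation}
The upper bound holds because~\eqref{eq:static} keeps $y$ in $S$.
\end{proof}

The worst disturbance in $J(T)$ could depend on $T$. The logarithmic bound is in fact realized by a single disturbance.

\begin{corollary}\label{cor:single}
Let Assumptions~\ref{ass:plant}--\ref{ass:ctrl} hold and let $\cB>\cB_1$. There is an admissible $\nu$, which may depend on the controller, such that
\[
\liminf_{T\to\infty}\frac1{\log T}\int_0^T\|e_\nu\|>0 .
\]
For this disturbance the error neither vanishes in finite time nor is $o(1/t)$.
\end{corollary}

\begin{proof}
If $\cB>\cB_2$, use~\eqref{eq:linear}. Otherwise, apply Lemma~\ref{lem:window} successively at the times $s_0=0$, $s_{i+1}=s_i+KQ(s_i)$, which tend to infinity. No application changes the past. We thus obtain one admissible $\nu$ with $\int_{s_i}^{s_{i+1}}\|e_\nu\|\ge\delta$ for all $i$. By~\eqref{eq:apriori}, $1+E_0+s_{i+1}\le c(1+E_0+s_i)$, so the $s_i$ grow at most geometrically.
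\end{proof}

\begin{rmark}\label{rem:settle}
Let $\cB_1<\cB\le\cB_2$. Suppose that a controller satisfying Assumption~\ref{ass:ctrl} guarantees $\|e_\nu(t)\|\le\varepsilon$ for all $t\ge s$ and all admissible $\nu$. Lemma~\ref{lem:window} and~\eqref{eq:apriori} give
\[
\delta\le\varepsilon KQ(s)\le c\,\varepsilon\,(1+E_0+s).
\]
A small ripple $\varepsilon$ therefore requires a settling time, or an initial energy, of order at least $1/\varepsilon$.
\end{rmark}

\section{Implementation and example}\label{sec:impl}

\subsection{A growing capacitor}

Throughout this section, Assumptions~\ref{ass:plant} and~\ref{ass:power} are in force. Let $\kappa:[0,\infty)\to(0,\infty)$ be nondecreasing and continuously differentiable. We place a linear capacitor in parallel with the static control:
\begin{equation}\label{eq:cap}
u\in\frac1{\|\yd\|^2}\,\frac d{dt}(\kappa y)+N_S(y),\qquad y(0)=0,
\end{equation}
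with $y$ locally absolutely continuous. By~\eqref{eq:cone}, this is a controller with one state,
\begin{equation}\label{eq:theta}
y=\theta\yd,\qquad
\langle u,\yd\rangle\in\frac d{dt}(\kappa\theta)+N_{[0,1]}(\theta),\qquad\theta(0)=0 .
\end{equation}

\begin{lemma}\label{lem:cap}
The controller~\eqref{eq:cap} satisfies Assumption~\ref{ass:ctrl} with $E_0=0$.
\end{lemma}

\begin{proof}
For two trajectories, with $\vartheta=\theta-\theta'$,
\[
\langle u-u',y-y'\rangle\ge\vartheta\,\frac d{dt}(\kappa\vartheta)
=\frac12\frac d{dt}(\kappa\vartheta^2)+\frac12\dot\kappa\,\vartheta^2 .
\]
Integration gives (i). Since $(0,0)$ is a trajectory, (iii) follows with $E_0=0$. For (ii), set $u=a-\theta\yd$ in~\eqref{eq:theta}. This gives
\[
\dot\theta+N_{[0,1]}(\theta)\ni\frac{\langle a,\yd\rangle-(\dot\kappa+\|\yd\|^2)\theta}{\kappa},\qquad\theta(0)=0,
\]
which has a unique solution on every bounded interval, by (F3) and Picard iteration.
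\end{proof}

\begin{theorem}\label{th:cap}
Let Assumptions~\ref{ass:plant} and~\ref{ass:power} hold, let $\cB\le\cB_2$, and take $\kappa(t)=1+\mu t+\Lambda(t)$. With the control~\eqref{eq:cap}, the signals $x$ and $u$ are bounded, and
\[
\|e_\nu(t)\|\le\frac{c_3}{\kappa(t)}=c_3\dot\Lambda(t)
\]
for all $t\ge0$ and all admissible $\nu$. In particular, $J(T)\le c_3\Lambda(T)$.
\end{theorem}

\begin{proof}
Let $G_0=\yd^\top\big(D^{-1}-\int_0^\infty h_\ru\big)\yd$. Applying~\eqref{eq:coercive} to the constant signal $\yd$, dividing by $T$ and letting $T\to\infty$ gives $G_0\ge\gamma\|\yd\|^2>0$.

Write $e=-\zeta\yd$, with $\zeta=1-\theta\in[0,1]$. By~\eqref{eq:norton}, \eqref{eq:mean} and~\eqref{eq:avg}, there is a constant $c_0>0$, depending only on the data, such that
\begin{equation}\label{eq:charge}
\int_s^t\langle u,\yd\rangle\ge\mu(t-s)+G_0\int_s^t\zeta-c_0\qquad(0\le s\le t).
\end{equation}
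This inequality uses only the plant equations and $y\in S$.

Put $z=\kappa\zeta$. Where $z>0$ we have $\theta<1$, so $N_{[0,1]}(\theta)\subset(-\infty,0]$, and~\eqref{eq:theta} gives $\dot z\le\dot\kappa-\langle u,\yd\rangle$. Hence, if $z>0$ on $(s,t)$,
\begin{equation}\label{eq:z}
z(t)\le z(s)+c_0+\int_s^t\Big(\dot\kappa-\mu-\frac{G_0z}{\kappa}\Big).
\end{equation}
By~\eqref{eq:Lambda}, $\dot\kappa=\mu+1/\kappa$. The integrand is therefore nonpositive wherever $z\ge z_0:=\max\{1,1/G_0\}$. Also, $z(0)=1\le z_0$. If $z(t)>z_0$, let $s$ be the last time before $t$ at which $z=z_0$. Then~\eqref{eq:z} gives $z(t)\le z_0+c_0$.

This proves the estimate with $c_3=(z_0+c_0)\|\yd\|$. Finally, $x$ and $u$ are bounded because $y$ and $\nu$ are bounded and $\Az$ is Hurwitz.
\end{proof}

\begin{rmark}
Apart from the set-point, the controller uses the data only through $\mu$. The proof of $\|e_\nu\|\le c_3/\kappa$ needs only $\kappa(0)=1$ and $0\le\dot\kappa\le\mu+1/\kappa$. So $\kappa=1+\mu't$ gives an error $O(1/t)$ for any known lower bound $\mu'\in(0,\mu]$. The choice $\kappa=\sqrt{1+2t}$ requires no knowledge of the plant and gives $O(t^{-1/2})$ whenever $\cB\le\cB_2$.
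\end{rmark}

\begin{rmark}
Let $\cB_1<\cB<\cB_2$ and let $\kappa$ be constant. By~\eqref{eq:z}, $z$ vanishes at some time not later than $(\kappa+c_0)/\mu$, and $z\le c_0$ afterwards. The ripple is then at most $c_0\|\yd\|/\kappa$, which matches Remark~\ref{rem:settle}. Up to a constant factor, a fixed linear capacitor in parallel with~\eqref{eq:static} thus gives the best trade-off between small ripple and settling time among all controllers satisfying Assumption~\ref{ass:ctrl} with $E_0=0$.
\end{rmark}

\begin{rmark}
The lower bound in Theorem~\ref{th:main}(b) needs both passivity and monotonicity. Without passivity, the ideal source $y\equiv\yd$ has zero error. Without monotonicity, one can use a nonlinear capacitor of the type introduced in~\cite{YW}:
\[
\dot q=\langle u,\yd\rangle,\qquad q(0)=0,\qquad y=\sat(q)\,\yd,
\]
where $\sat$ is the projection onto $[0,1]$. It is passive, with storage function $\int_0^q\sat$. Let $\cB\le\cB_2$. At any time with $\zeta(t)>0$ we have $q(t)<1$, and~\eqref{eq:charge} gives $G_0\int_0^t\zeta\le1+c_0$. Hence $J$ is bounded.
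\end{rmark}

\subsection{Example}

Consider~\eqref{eq:plant} with
\[
A=\begin{bmatrix}-1&1\\1&-3\end{bmatrix},\quad
B_\ru=C^\top=\begin{bmatrix}1\\1\end{bmatrix},\quad
B_\rv=\begin{bmatrix}-1\\3\end{bmatrix},\quad D=1,
\]
and with $v^+=21$, $\yd=1$. Assumption~\ref{ass:plant} holds with $P=I$. We find $\Az=\operatorname{diag}(-2,-4)$, $x_*=[-10\ \ 16]^\top$ and $\bar p=5$, so Assumption~\ref{ass:power} holds as well.

The kernel $g(t)=3\exp(-4t)-\exp(-2t)$ changes sign at $t=\frac12\log3$. Its positive and negative parts have areas $1/3$ and $1/12$. Therefore
\[
\int_0^\infty|g|=\frac5{12},\qquad\hat g=\frac14,\qquad\cB_1=12,\qquad\cB_2=20 .
\]
For $\cB<12$, the control $u\in N_{[0,1]}(y)$ regulates in finite time. For $12<\cB<20$, no controller satisfying Assumption~\ref{ass:ctrl} makes the error integrable for all admissible disturbances, and~\eqref{eq:cap} with $\kappa=1+(5-\cB/4)t$ gives an error $O(1/t)$. The optimal order of $J(T)$ is $\sqrt T$ for $\cB=20$ and $T$ for $\cB>20$.

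\section{Conclusions}\label{sec:concl}

For strictly passive linear plants with feedthrough and positive nominal power, the optimal order of the worst-case integrated error has been found for every disturbance bound, over all causal, passive, maximal monotone controllers. The static control of Miranda and Casta\~nos already has the best threshold for finite-time regulation in this class. Between this threshold and the one set by the mean power, a controller with one state attains the best rate.

The rates are sharp up to constant factors, which have not been optimized. The controller that attains $\log T$ and $\sqrt T$ is time-varying. The lower bounds apply to time-invariant controllers too, but we do not know whether a fixed time-invariant controller can attain them. Plants with singular $D$ have not been treated.

\begin{thebibliography}{9}

\bibitem{Br} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

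\bibitem{BT} B.~Brogliato and A.~Tanwani. Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability. \emph{SIAM Review}, 62(1):3--129, 2020.

\bibitem{CS} T.~Chaffey and R.~Sepulchre. Monotone one-port circuits. arXiv:2111.15407.

\bibitem{MC} F.~A.~Miranda and F.~Casta\~nos. Robust output regulation of linear passive systems with multivalued upper semicontinuous controls. arXiv:1412.2064.

\bibitem{PM} A.~Pavlov and L.~Marconi. Incremental passivity and output regulation. \emph{Systems \& Control Letters}, 57(5):400--409, 2008.

\bibitem{SCF} R.~Sepulchre, T.~Chaffey and F.~Forni. On the incremental form of dissipativity. arXiv:2208.04879.

\bibitem{VLPW} N.~Vanspranghe, P.~Lorenzetti, L.~Paunonen and G.~Weiss. Projected integral control of impedance passive nonlinear systems. arXiv:2506.14267.

\bibitem{YW} G.~Yona and G.~Weiss. The virtual infinite capacitor. \emph{International Journal of Control}, 90(1):78--89, 2017.

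\end{thebibliography}

\end{document}
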